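\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Row}{\mathcal{R}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\zero}{\varepsilon}
\newcommand{\op}{^{\mathrm{op}}}
\newcommand{\lres}{\backslash}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\title{Converse Duality Theorems for Row and Column Spaces over Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Over a reflexive complete idempotent semiring, the row space and the column
space of a matrix are anti-isomorphic lattices. We ask which semirings have
this property. We show that it characterizes reflexive semirings when matrices
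of arbitrary size are allowed, although the anti-isomorphisms are not assumed
to respect the scalars. Finite matrices suffice under simple hypotheses, but
not in general. We also determine the finite semirings, idempotent or not, over
which the two spaces always have the same number of elements: they are those
with a generating character. This unifies finite Frobenius rings and finite
reflexive semirings. Both converses follow from theorems which recover a
semimodule from the images of the matrices acting on it.
\end{abstract}
\maketitle

\section{Introduction}
This paper is about the semirings over which an analogue of the equality
between row rank and column rank holds.

Let $\Row(A)$ and $\Col(A)$ denote the row space and the column space of a
matrix $A$. Over a finite field, these sets have the same number of elements.
Over the Boolean semiring, they are anti-isomorphic lattices, by a theorem of
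Markowsky (see Kim 1982, Theorem~1.2.3). Both properties fail over very small
semirings. For instance, over the chain $\zero<a<e$, with the operations $\max$
and $\min$, the matrix
\[
\begin{pmatrix}e&e\\ \zero&a\end{pmatrix}
\]
has a row space with four elements and a column space with five.

Cohen, Gaubert and Quadrat (2004) extended Markowsky's theorem to the complete
idempotent semirings which they call \emph{reflexive}, a class containing the
completed max-plus semiring. They obtained this as the last application of a
theory in which reflexivity also yields Hahn-Banach and Riesz theorems. In the
max-plus case, the duality was studied further by Develin and Sturmfels (2004)
and by Hollings and Kambites (2012). Wilding, Johnson and Kambites (2013)
extended it to anti-involutive semirings.

In these works, an involution of the scalars is given, and an anti-isomorphism
is built from it. The conclusion, however, mentions only two abstract lattices,
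and it is natural to ask whether the involution can be recovered from it. Let
us say that $A$ has the \emph{duality property} if there is some
order-reversing isomorphism between $\Row(A)$ and $\Col(A)$. We show
(Theorem~\ref{t-converse} below) that
\begin{quote}
\emph{a complete idempotent semiring is reflexive if, and only if, all its
matrices, finite or infinite, have the duality property.}
\end{quote}
A single matrix, depending on the semiring, is enough. Finite matrices are
enough if the semiring has finite order dimension, and either is finitely
generated or has its unit as top element (Corollary~\ref{c-finite}). They are
not enough in general: there is a countable commutative semiring, of order
dimension two, which is not reflexive, and over which all finite matrices have
the duality property. In fact, no cardinal bound on the size of the matrices
works for all semirings (Theorem~\ref{t-example}).

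For finite semirings, we can dispense with the order and with idempotency. Call
a finite semiring \emph{Frobenius} if its additive monoid has a complex
character $\chi$ for which the functions $x\mapsto\chi(ax)$ are pairwise
distinct. We show (Theorem~\ref{t-count}) that
\begin{quote}
\emph{a finite semiring is Frobenius if, and only if, $|\Row(A)|=|\Col(A)|$ for
all finite matrices $A$.}
\end{quote}
The Frobenius semirings with an idempotent addition are the finite reflexive
ones, and those with opposites are the usual finite Frobenius rings. There are
many others, see \S\ref{s-embed}.

The closest earlier results that we know are the following. For rings,
Theorem~\ref{t-count} amounts to the known characterization of finite Frobenius
rings by the sizes of annihilators; see Wood (1999) and Honold (2001). The
passage from an image to an annihilator uses subtraction, and is not available
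here. On the idempotent side, Lai and Zhang (2009) characterized reflexivity,
for commutative semirings whose unit is the top element, by the property that
every complete semimodule is isomorphic to a row space; see also Lai and Pang
(2026, Proposition~4.3). Their isomorphisms are linear, whereas in
Theorem~\ref{t-converse} the action of the scalars has to be reconstructed from
the order. Hollings and Kambites (2012) proved a converse of another kind: over
the max-plus semiring, two finitely generated semimodules which are
anti-isomorphic, in an algebraic sense, are the row and column spaces of a
matrix.

Our proofs borrow two classical ideas. In \S\ref{s-lattice}, coordinates are
made recognizable by attaching to them appendages of different sizes, as in the
construction by Frucht (1939) of graphs with a given group. In \S\ref{s-count},
the last step is the homomorphism counting argument of Lov\'asz (1967).

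\section{Preliminaries}
\subsection{Complete Semirings and Residuation}
All semirings have an absorbing zero $\zero$ and a unit $e\neq\zero$. They need
not be commutative. We use the terminology of Cohen, Gaubert and Quadrat (2004).
A semiring $\K$ is \emph{complete idempotent} if its addition $\oplus$ is the
sup law of a complete lattice, and if the product distributes over arbitrary
sups on both sides. \emph{Complete} right $\K$-semimodules are defined in the
same way. Their bottom and top elements are denoted by $\zero$ and $\top$. Until
the end of \S\ref{s-lattice}, $\K$ is complete idempotent.

The residuals are defined by $ab\leq c\iff b\leq a\lres c\iff a\leq c/b$. They
satisfy
\begin{equation}\label{e-res}
(ab)\lres x=b\lres(a\lres x),\quad
\Big(\bigvee_i a_i\Big)\lres x=\bigwedge_i a_i\lres x,\quad
a\lres\bigwedge_i x_i=\bigwedge_i a\lres x_i .
\end{equation}
The semiring is \emph{reflexive} if, for some $\varphi\in\K$, the maps
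$a\mapsto a\lres\varphi$ and $a\mapsto\varphi/a$ are inverse to each other. (It
is then also known as a unital Frobenius quantale.) These two maps always form
a Galois connection. Hence they are inverse to each other as soon as the first
one is bijective, or as soon as both are injective.

\subsection{Column Spaces and the Opposite Semimodule}
Let $I,J$ be arbitrary sets, $A\in\K^{I\times J}$, and $M$ a complete right
semimodule. We set
\[
\Row_M(A)=\{yA\mid y\in M^I\}\subset M^J,\qquad
(yA)_j=\bigvee_{i}y_iA_{ij}.
\]
Thus $\Row(A)=\Row_\K(A)$, whereas $\Col(A)=\{Ax\mid x\in\K^J\}$. All these
sets are ordered coordinatewise.

By \eqref{e-res}, the set $\K$, with the reverse order and the action
$(x,a)\mapsto a\lres x$, is a complete right semimodule. We denote it by
$\K\op$.

\begin{lem}\label{l-col}
The lattices $\Col(A)$ and $\Row_{\K\op}(A)$ are anti-isomorphic. Hence $A$ has
the duality property if, and only if, $\Row_\K(A)\simeq\Row_{\K\op}(A)$.
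\end{lem}
\begin{proof}
The residual of $x\mapsto Ax$ sends $y$ to
$(\bigwedge_iA_{ij}\lres y_i)_{j\in J}$, which is the product $yA$ computed in
$\K\op$. The image of a residuated map and the image of its residual are
isomorphic ordered sets. It remains to reverse the order of the latter.
\end{proof}

Given $F\subset\K$, we call \emph{$F$-isomorphism} an order isomorphism
$g:M\to N$ of complete right semimodules such that
\begin{equation}\label{e-equiv}
g(xa)=g(x)a,\qquad\forall x\in M,
\end{equation}
for all $a\in F$. The scalars $a$ satisfying \eqref{e-equiv} include $\zero$
and $e$, and are stable under products and arbitrary sups. So they contain the
complete subsemiring generated by $F$. If the entries of $A$ lie in this
subsemiring, then $g$, applied coordinatewise, gives
$\Row_M(A)\simeq\Row_N(A)$.

The following fact is standard in quantale theory.
\begin{lem}\label{l-refl}
The semiring $\K$ is reflexive if, and only if, there is a $\K$-isomorphism
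$\K\to\K\op$.
\end{lem}
\begin{proof}
If $\K$ is reflexive, $x\mapsto x\lres\varphi$ is one, by \eqref{e-res}.
Conversely, a $\K$-isomorphism $g$ satisfies $g(a)=g(ea)=a\lres g(e)$, so that
$a\mapsto a\lres g(e)$ is bijective.
\end{proof}

\subsection{Order Dimension}
The \emph{dimension} $\dim P$ of an ordered set is the least nonzero cardinal
$d$ such that $P$ is order-isomorphic to a subset of a product of $d$ chains
(Dushnik and Miller 1941). It does not increase when passing to a subset, it is
unchanged by reversing the order, and $\dim P^J\leq|J|\dim P$ for
$J\neq\varnothing$. We shall also need the classical inequality
\begin{equation}\label{e-dim}
\dim 2^J\geq|J|,
\end{equation}
where $2^J$ is the lattice of subsets of $J$. To see it, embed $2^J$ in a
product of chains. For each $j\in J$, some coordinate $g$ satisfies
$g(\{j\})>g(J-\{j\})$. One coordinate cannot serve for two elements $j\neq k$,
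since we would get
$g(\{j\})>g(J-\{j\})\geq g(\{k\})>g(J-\{k\})\geq g(\{j\})$.

\section{Test Matrices and Converse Duality Theorem}\label{s-lattice}
\subsection{Recognition of Semimodules}
Fix a subset $F\subset\K$ and a cardinal $d\geq1$. Let
\[
S=\{(\zero,e)\}\cup\{(e,a)\mid a\in F\cup\{\zero,e\}\}\subset\K^2 .
\]
We well-order $S$, and define $\kappa_s$, by induction on $s\in S$, as the
least cardinal such that
\begin{equation}\label{e-kappa}
\kappa_s>d,\qquad \kappa_s>d(\kappa_r+3)\quad\text{for all }r<s .
\end{equation}
Take sets $J_s$ of cardinality $\kappa_s$, and form the disjoint unions
\[
Z=\{1,2\}\sqcup\bigsqcup_{s\in S}J_s,\qquad I=S\sqcup Z .
\]
Define $B\in\K^{S\times Z}$ as follows. For $s=(s_1,s_2)$, we put $B_{s1}=s_1$,
$B_{s2}=s_2$, and $B_{sj}=e$ for $j\in J_s$. The other entries are $\zero$. The
\emph{test matrix} is
\[
T(F,d)=\begin{pmatrix}\mathrm{Id}&B\\ \zero&\mathrm{Id}\end{pmatrix}
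\in\K^{I\times I}.
\]
It is triangular and idempotent, and it is finite when $F$ and $d$ are finite.

\begin{thm}[Recognition by Lattices]\label{t-recog}
Let $M,N$ be complete right $\K$-semimodules of dimension at most $d$, and let
$T=T(F,d)$. The lattices $\Row_M(T)$ and $\Row_N(T)$ are isomorphic if, and
only if, there is an $F$-isomorphism $M\to N$.
\end{thm}
\begin{proof}
The condition is sufficient because the entries of $T$ lie in
$F\cup\{\zero,e\}$. To prove that it is necessary, we first study the lattice
\[
L=\Row_M(T)=\{(x,z)\in M^S\times M^Z\mid z\geq xB\}.
\]
Its sups and infs are computed coordinatewise. For $i\in I$ and $x\in M$, let
$\rho_i(x)=(xT_{ij})_{j\in I}\in L$. Then
\begin{equation}\label{e-rho}
\xi\geq\rho_i(x)\iff\xi_i\geq x,\qquad\forall\xi\in L .
\end{equation}

Let $\delta(\xi)$ denote the dimension of $\{\eta\in L\mid\eta\leq\xi\}$.
Counting the nonzero coordinates gives
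\begin{equation}\label{e-upper}
\delta(\rho_j(\top))\leq d\quad(j\in Z),\qquad
\delta(\rho_s(\top))\leq d(\kappa_s+3)\quad(s\in S).
\end{equation}
If $\xi_s\neq\zero$, the vectors $\bigvee_{j\in U}\rho_j(\xi_s)$, where
$U\subset J_s$, lie below $\xi$ and form a copy of $2^{J_s}$. Hence, by
\eqref{e-dim},
\begin{equation}\label{e-lower}
\xi_s\neq\zero\implies\delta(\xi)\geq\kappa_s\qquad(s\in S).
\end{equation}
Consider now the elements
\[
u_s=\bigvee\{\xi\in L\mid\delta(\xi)<\kappa_s\},\qquad
v_s=\bigvee\{\xi\in L\mid\delta(\xi)\leq d(\kappa_s+3)\}.
\]
By \eqref{e-kappa}, \eqref{e-upper} and \eqref{e-lower}, the coordinates of
$u_s$ are $\top$ on $Z\cup\{r\in S\mid r<s\}$, and $\zero$ elsewhere. Those of
$v_s$ are $\top$ on $Z\cup\{r\in S\mid r\leq s\}$, and $\zero$ elsewhere. So
$x\mapsto u_s\oplus\rho_s(x)$ is an order isomorphism from $M$ onto the
interval $[u_s,v_s]$ of $L$. Moreover, by \eqref{e-rho},
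\begin{equation}\label{e-least}
\rho_s(x)\text{ is the least }\xi\in L\text{ such that }
u_s\oplus\xi\geq u_s\oplus\rho_s(x).
\end{equation}

We use the same notation for $N$. Let $f:\Row_M(T)\to\Row_N(T)$ be an order
isomorphism. It preserves $\delta$, hence it sends $u_s$ to $u_s$ and $v_s$ to
$v_s$. Restricting $f$ to $[u_s,v_s]$, we get an order isomorphism
$f_s:M\to N$ such that $f(u_s\oplus\rho_s(x))=u_s\oplus\rho_s(f_s(x))$. By
\eqref{e-least},
\begin{equation}\label{e-fs}
f(\rho_s(x))=\rho_s(f_s(x)),\qquad\forall s\in S,\ x\in M .
\end{equation}

It remains to compare the maps $f_s$. The sets $J_s$ being disjoint, we have
\[
\rho_1(x)=\rho_{(e,\zero)}(x)\wedge\rho_{(e,e)}(\top),\qquad
\rho_2(x)=\rho_{(\zero,e)}(x)\wedge\rho_{(e,e)}(\top).
\]
Setting $g=f_{(e,\zero)}$ and $h=f_{(\zero,e)}$, we deduce from \eqref{e-fs}
that $f(\rho_1(x))=\rho_1(g(x))$ and $f(\rho_2(x))=\rho_2(h(x))$. Finally, let
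$s=(e,a)$ with $a\in F\cup\{e\}$. Then
\[
\rho_1(x)=\rho_s(x)\wedge\rho_1(\top),\qquad
\rho_2(xa)=\rho_s(x)\wedge\rho_2(\top).
\]
Applying $f$ to these equalities gives $g(x)=f_s(x)$ and $h(xa)=f_s(x)a$, so
that $h(xa)=g(x)a$. The choice $a=e$ shows that $h=g$. Thus $g$ is an
$F$-isomorphism.
\end{proof}

\subsection{Converse Duality Theorem}
\begin{thm}[Converse Duality Theorem]\label{t-converse}
Let $\K$ be a complete idempotent semiring, generated as a complete semiring by
a subset $F$ (for instance, $F=\K$). The following assertions are equivalent:
\begin{enumerate}
\item $\K$ is reflexive;
\item every matrix over $\K$, with arbitrary index sets, has the duality
property;
\item the matrix $T(F,\dim\K)$ has the duality property.
\end{enumerate}
\end{thm}
\begin{proof}
Lemmas~\ref{l-col} and~\ref{l-refl} show that (1) implies (2); for finite
matrices, this is the theorem of Cohen, Gaubert and Quadrat. Clearly (2)
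implies (3). Assume (3). By Lemma~\ref{l-col} and Theorem~\ref{t-recog}, there
is an $F$-isomorphism $\K\to\K\op$. It is a $\K$-isomorphism since $F$
generates $\K$, and Lemma~\ref{l-refl} gives (1).
\end{proof}

\begin{cor}[Finite Matrices]\label{c-finite}
Assume that $\dim\K$ is finite. Then, all finite matrices have the duality
property if, and only if, there is an $F$-isomorphism $\K\to\K\op$ for every
finite $F\subset\K$. These conditions are equivalent to reflexivity if $\K$ is
finitely generated as a complete semiring, or if $e=\top$.
\end{cor}
\begin{proof}
The first assertion follows from Lemma~\ref{l-col} and Theorem~\ref{t-recog},
and the finitely generated case from Theorem~\ref{t-converse}. Suppose that
$e=\top$ and that the conditions hold. Let $a\neq b$, and let $g:\K\to\K\op$ be
an $\{a,b\}$-isomorphism. Since $g$ reverses the order of $\K$, we have
$g(e)=\zero$, whence $a\lres\zero=g(a)\neq g(b)=b\lres\zero$. So
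$a\mapsto a\lres\zero$ is injective. Reversing the product of $\K$ and
transposing matrices exchanges row and column spaces, and so preserves the
hypothesis. Therefore $a\mapsto\zero/a$ is injective too, and $\K$ is reflexive
for $\varphi=\zero$.
\end{proof}

\begin{exmp}[Fuzzy Matrices]
Let $\K$ be a chain with $e=\top$, for instance $[0,1]$ with $\max$ and a
left-continuous triangular norm. The last proof uses only the matrices
$T(\{a,b\},1)$ and their transposes. Here $|S|\leq5$, and the $\kappa_s$ are
$2,6,10,14,18$. So such a semiring is reflexive as soon as its square matrices
of order at most $5+2+50=57$ have the duality property.
\end{exmp}

\subsection{An Example of Dimension Two}
We now show that infinite matrices are needed in Theorem~\ref{t-converse}. The
construction imitates the algebra $k[x_1,x_2,\dots]/(x_1^2,x_2^2,\dots)$, which
is a union of Frobenius algebras and has no socle.

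Let $\kappa$ be an infinite regular cardinal, and $X$ a set of cardinality
$\kappa$. The semiring $\K_\kappa$ consists of a bottom element $\zero$, a top
element $\top$, and the subsets of $X$ of cardinality less than $\kappa$. These
subsets are declared to be \emph{pairwise incomparable}, so that $\K_\kappa$ is
a complete lattice of dimension two. The product of two subsets is
\[
UV=\begin{cases}U\cup V&\text{if }U\cap V=\varnothing,\\
\top&\text{otherwise.}\end{cases}
\]
The element $\zero$ is absorbing, and $\top x=x\top=\top$ for $x\neq\zero$.
This product is associative and commutative, with unit $e=\varnothing$. If
$a\neq\zero$ and $U\neq U'$, then either one of $aU,aU'$ is $\top$, or they are
distinct subsets. In both cases $aU\oplus aU'=\top=a\top$. It follows that the
product distributes over arbitrary sups.

\begin{thm}\label{t-example}
The semiring $\K_\kappa$ is not reflexive, but every matrix over $\K_\kappa$
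with fewer than $\kappa$ distinct entries has the duality property. In
particular, $\K_{\aleph_0}$ is a countable nonreflexive semiring over which all
finite matrices have the duality property.
\end{thm}
\begin{proof}
For subsets $U,V$, the residual $V\lres U$ is $U-V$ if $V\subset U$, and
$\zero$ otherwise. Thus, if $\varphi\neq\top$, we have
$\{i\}\lres\varphi=\zero$ for infinitely many $i\in X$. If $\varphi=\top$, the
map $a\mapsto a\lres\varphi$ is constant. So $\K_\kappa$ is not reflexive.

Let $F\subset\K_\kappa$ with $|F|<\kappa$, and let $W$ be the union of the
subsets of $X$ which belong to $F$. By regularity, $|W|<\kappa$. Define
\[
g(\zero)=\top,\qquad g(\top)=\zero,\qquad g(U)=U\mathbin{\triangle}W,
\]
where $\triangle$ is the symmetric difference. This is an order-reversing
involution. We claim that $g(xa)=a\lres g(x)$ for all $a\in F$ and all $x$.

If $x=\zero$ or $a=\zero$, both sides are $\top$. Otherwise, if $x=\top$ or
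$a=\top$, both sides are $\zero$. There remains the case where $x=U$ and
$a=V\subset W$. Then $V\subset U\mathbin{\triangle}W$ if, and only if,
$U\cap V=\varnothing$. When this holds, both sides are
$(U\mathbin{\triangle}W)-V$, and when it fails, both are $\zero$. So $g$ is an
$F$-isomorphism $\K_\kappa\to\K_\kappa\op$, and Lemma~\ref{l-col} applies to
all matrices with entries in $F$.
\end{proof}

\section{Frobenius Semirings and Counting Theorems}\label{s-count}
From now on, $\K$ is an arbitrary finite semiring, and we write $+,0,1$ instead
of $\oplus,\zero,e$. Matrices are finite, semimodules are right semimodules,
and $\Row_M(A)=\{yA\mid y\in M^n\}$ for $A\in\K^{n\times p}$.

\subsection{Generating Characters}
A \emph{character} of a commutative monoid is a map $\chi$ to $\C$ such that
$\chi(0)=1$ and $\chi(x+y)=\chi(x)\chi(y)$. It may take the value $0$. Distinct
characters are linearly independent, by Dedekind's lemma.

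A character $\chi$ of $(\K,+)$ is \emph{generating} if the characters
$x\mapsto\chi(ax)$, where $a\in\K$, are pairwise distinct. By Dedekind's lemma,
this means that the square matrix $(\chi(ab))_{a,b\in\K}$ is invertible, so the
notion is left-right symmetric. We say that $\K$ is \emph{Frobenius} if it has
a generating character.

\begin{exmp}\label{x-frob}
If $\K$ is a ring, it has $|\K|$ characters. So it is Frobenius in our sense
if, and only if, it is isomorphic to its character module, that is, if it is a
Frobenius ring (Wood 1999, Theorem~3.10).

If $\K$ is idempotent, its characters are the indicator functions of the sets
$\{x\mid x\leq\varphi\}$, and $\chi(ax)=1$ if, and only if,
$x\leq a\lres\varphi$. So $\chi$ is generating exactly when
$a\mapsto a\lres\varphi$ is injective, hence bijective. Thus a finite
idempotent semiring is Frobenius if, and only if, it is reflexive.
\end{exmp}

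\begin{prop}\label{p-easy}
If $\K$ is Frobenius, then $|\Row(A)|=|\Col(A)|$ for all $A\in\K^{n\times p}$.
\end{prop}
\begin{proof}
Let $\chi$ be generating, and consider the complex matrix
$H=(\chi(yAx))_{y\in\K^n,\,x\in\K^p}$. Its row $y$ is a character of $\K^p$
which depends only on $yA$. It determines $yA$, as one sees by taking vectors
$x$ with a single nonzero entry. So $H$ has $|\Row(A)|$ distinct rows, and
these are linearly independent. Hence $H$ has rank $|\Row(A)|$. By symmetry, it
has rank $|\Col(A)|$.
\end{proof}

\subsection{Regularity of the Addition}
We say that $\K$ is \emph{additively regular} if, for some integer $m\geq1$, we
have $(m+1)a=a$ for all $a\in\K$. The same identity then holds in every
semimodule. The first step towards the converse of Proposition~\ref{p-easy}
uses only the matrices
\[
A_t=\begin{pmatrix}1&1\ \cdots\ 1\\0&\mathrm{Id}_t\end{pmatrix}
\in\K^{(t+1)\times(t+1)} .
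\]

\begin{prop}\label{p-regular}
If $|\Row(A_t)|=|\Col(A_t)|$ for all $t\geq1$, then $\K$ is additively regular.
\end{prop}
\begin{proof}
Write $b\preceq a$ if $a\in b+\K$. The elements of $\Row(A_t)$ are the vectors
$(x,x+y_1,\dots,x+y_t)$, and those of $\Col(A_t)$ are the vectors
$(z+w_1+\dots+w_t,w_1,\dots,w_t)$. So the hypothesis reads
\begin{equation}\label{e-star}
\sum_{x\in\K}|x+\K|^t=\sum_{a\in\K}N_a(t),\qquad
N_a(t)=|\{w\in\K^t\mid w_1+\dots+w_t\preceq a\}| .
\end{equation}
Since $\K$ is finite, there is an $m\geq1$ such that $mb+mb=mb$ for all $b$.
Let
\[
D_a=\{b\in\K\mid a+mb=a\}=\{b\in\K\mid mb\preceq a\},
\]
a set which contains $0$. If $b\in D_a$ and $a=c+z$, then
$a=(b+c)+z+(m-1)b$. Thus $b+c\preceq a\iff c\preceq a$, for $b\in D_a$, and the
condition defining $N_a(t)$ involves only the entries of $w$ which are not in
$D_a$.

Let $n_k(a)$ be the number of $k$-tuples of elements outside $D_a$ whose sum is
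$\preceq a$. No element occurs $m$ times in such a tuple, so $n_k(a)=0$ for
$k\geq m|\K|$. We obtain
\[
N_a(t)=P_a(t)\,|D_a|^t,\qquad
P_a(t)=\sum_{k\geq0}n_k(a)\,|D_a|^{-k}\binom tk .
\]
As $n_0(a)=1$, the polynomial $P_a$ has a positive leading coefficient. Its
degree is the largest $k$ such that $n_k(a)\neq0$.

The sequences $t\mapsto t^k\lambda^t$, with $k\geq0$ and $\lambda>0$, are
linearly independent. Hence \eqref{e-star} shows that, for each $\lambda$, the
sum of the $P_a$ such that $|D_a|=\lambda$ is constant. The leading
coefficients cannot cancel, so every $P_a$ is constant, and $n_1(a)=0$. Since
$a\preceq a$, this forces $a\in D_a$, that is, $(m+1)a=a$.
\end{proof}

\begin{exmp}
Over $\{0,1,\infty\}$, with $1+1=\infty$, we have $|\Row(A_t)|=3^t+2^t+1$ and
$|\Col(A_t)|=3^t+t+2$.
\end{exmp}

The characters of $(\K,+)$ form a finite semimodule $\widehat\K$, whose
addition is the pointwise product and whose action is $(\chi a)(x)=\chi(ax)$.
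It replaces $\K\op$ in the following analogue of Lemma~\ref{l-col}.

\begin{lem}\label{l-char}
If $\K$ is additively regular, the characters of $(\K^n,+)$ span the space of
all complex functions on $\K^n$, and $|\Row_{\widehat\K}(A)|=|\Col(A)|$ for all
$A\in\K^{n\times p}$.
\end{lem}
\begin{proof}
The complex algebra of the monoid $(\K^n,+)$ is commutative, and is spanned by
elements annihilated by the polynomial $z^{m+1}-z$, which has simple roots. It
is therefore a product of copies of $\C$. So there are $|\K|^n$ characters,
which gives the first assertion.

Identify $(\chi_1,\dots,\chi_n)\in\widehat\K^n$ with the character
$\chi:v\mapsto\prod_i\chi_i(v_i)$ of $\K^n$. Then $\chi A$ is the character
$x\mapsto\chi(Ax)$ of $\K^p$. Hence $|\Row_{\widehat\K}(A)|$ is the number of
distinct restrictions to $\Col(A)$ of characters of $\K^n$. These restrictions
span the functions on $\Col(A)$, by the first assertion, and they are linearly
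independent. So there are $|\Col(A)|$ of them.
\end{proof}

\subsection{Recognition by Counting}
Lov\'asz's argument recovers a finite structure from the numbers of solutions
of systems of equations. We are only given the sizes of images, and the work
consists in passing from these to the numbers of solutions.

\begin{thm}[Recognition by Counting]\label{t-lovasz}
Let $\K$ be finite and additively regular, and let $M,N$ be finite semimodules.
If $|\Row_M(A)|=|\Row_N(A)|$ for all matrices $A$, then $M$ and $N$ are
isomorphic semimodules.
\end{thm}
\begin{proof}
Let $X$ stand for $M$ or $N$. The set $E_X=\{mx\mid x\in X\}$ is the
subsemimodule of additive idempotents of $X$. For $u\in E_X^n$, the set
\[
G_u=\{x\in X^n\mid mx=u\}
\]
is a group with neutral element $u$, in which the opposite of $x$ is $(2m-1)x$.
These groups partition $X^n$.

\emph{Step 1: an algebra of functions.} Let $\Omega_n$ be the disjoint union of
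$E_M^n$ and $E_N^n$. Let $\A_n$ be the real vector space spanned by the
functions
\[
f_{B,C}:\Omega_n\to\mathbb R,\qquad
f_{B,C}(u)=|uB+\Row_X(C)|\quad\text{for }u\in E_X^n,
\]
where $B\in\K^{n\times q}$, $C\in\K^{k\times q}$, and $k,q$ are arbitrary. The
set $\Omega_0$ has two points, and the hypothesis says that $\A_0$ consists of
constants.

We have $f_{0,0}=1$ and $f_{B,C}f_{B',C'}=f_{(B\ B'),\,\mathrm{diag}(C,C')}$,
so $\A_n$ is an algebra. Since $\Omega_n$ is finite, polynomial interpolation
shows that any real function of finitely many members of $\A_n$ belongs to
$\A_n$. Also, if $g\in\A_p$ and $D\in\K^{n\times p}$, then $u\mapsto g(uD)$
belongs to $\A_n$.

\emph{Step 2: summation.} We claim that, for $g\in\A_{l+n}$ and
$D\in\K^{n\times p}$,
\begin{equation}\label{e-sum}
\text{the function}\quad w\in E_X^l\longmapsto\sum_{u\in E_X^n}g(w,u)\,|G_uD|
\quad\text{belongs to }\A_l,
\end{equation}
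where $G_uD=\{xD\mid x\in G_u\}$. By linearity, we may assume that
$g(w,u)=|wB+uB'+\Row_X(C)|$. Consider the set
\[
\{(mx,\ xD,\ wB+(mx)B'+yC)\mid x\in X^n,\ y\in X^k\}.
\]
Once the first component $u=mx$ is fixed, the other two range independently
over $G_uD$ and $wB+uB'+\Row_X(C)$. So the cardinality of this set is the sum
in \eqref{e-sum}. On the other hand, the set is
\[
w\begin{pmatrix}0&0&B\end{pmatrix}+
\Row_X\begin{pmatrix}m\,\mathrm{Id}&D&mB'\\0&0&C\end{pmatrix},
\]
which proves the claim.

\emph{Step 3: equality of idempotents.} Since
$E_X^n=\Row_X(m\,\mathrm{Id})$, the function $c(u)=|u+E_X^n|$ belongs to
$\A_n$. It counts the elements above $u$ in the semilattice $E_X^n$, and so it
is strictly decreasing. Therefore
\[
w=u\iff c(w)=c(w+u)=c(u).
\]
By Step~1, the indicator function $[w=u]$ belongs to $\A_{2n}$. Taking it as
$g$ in \eqref{e-sum}, we find that $w\mapsto|G_wD|$ belongs to $\A_n$, for all
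$D\in\K^{n\times p}$. In particular, so does $w\mapsto|G_w|$.

\emph{Step 4: systems of equations.} Let $P,Q\in\K^{n\times p}$, and put
$D=P+(2m-1)Q$. If $x\in G_u$, then $xP\in G_{uP}$ and $xQ\in G_{uQ}$. So the
system $xP=xQ$ has no solution in $G_u$ unless $uP=uQ$. In that case, its
solutions in $G_u$ form the kernel of the group morphism $G_u\to G_{uP}$,
$x\mapsto xD$. Hence the number of solutions in $G_u$ is
\[
\sigma(u)=[uP=uQ]\,\frac{|G_u|}{|G_uD|},
\]
and $\sigma\in\A_n$ by Steps~1 and~3. Now apply \eqref{e-sum} to $\sigma$, with
$l=0$ and with the zero matrix in place of $D$. We find that
$\sum_{u\in E_X^n}\sigma(u)$ defines a member of $\A_0$, that is, a constant.
Thus every system $xP=xQ$ has as many solutions in $M^n$ as in $N^n$.

\emph{Step 5: conclusion.} Let $Y$ be a finite semimodule. The linear maps
$Y\to X$ are the solutions $(x_y)_{y\in Y}$ of the finite system
$x_{y+y'}=x_y+x_{y'}$, $x_{ya}=x_ya$. So
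$|\mathrm{Hom}(Y,M)|=|\mathrm{Hom}(Y,N)|$. Moreover,
\[
|\mathrm{Hom}(Y,X)|=\sum_\theta|\mathrm{Inj}(Y/\theta,X)|,
\]
where $\theta$ runs over the congruences of $Y$, and $\mathrm{Inj}$ denotes the
set of injective linear maps. By induction on $|Y|$, we get
$|\mathrm{Inj}(Y,M)|=|\mathrm{Inj}(Y,N)|$. Taking $Y=M$, and then $Y=N$, shows
that each of $M,N$ embeds in the other. Being finite, they are isomorphic.
\end{proof}

\begin{thm}[Converse Duality Theorem, Counting Form]\label{t-count}
A finite semiring $\K$ is Frobenius if, and only if, $|\Row(A)|=|\Col(A)|$ for
all finite matrices $A$ over $\K$.
\end{thm}
\begin{proof}
Proposition~\ref{p-easy} gives one implication. Assume that the cardinalities
are always equal. By Proposition~\ref{p-regular}, $\K$ is additively regular.
By Lemma~\ref{l-char}, $|\Row_\K(A)|=|\Row_{\widehat\K}(A)|$ for all $A$.
Theorem~\ref{t-lovasz} then provides an isomorphism $\K\to\widehat\K$. If
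$\chi$ is the image of $1$, the image of $a$ is the character
$x\mapsto\chi(ax)$. So $\chi$ is generating.
\end{proof}

Combining this with Example~\ref{x-frob} and Theorem~\ref{t-converse}, we see
that, in the idempotent case, equality of cardinalities already forces the
duality of lattices.

\begin{cor}
For a finite idempotent semiring, the following are equivalent: it is
reflexive; all finite matrices have the duality property; all finite matrices
satisfy $|\Row(A)|=|\Col(A)|$.\qed
\end{cor}

\begin{rem}
The sizes of the matrices used in the proof of Theorem~\ref{t-count} grow with
$\K$. We do not know whether matrices of some fixed size suffice for all finite
semirings.
\end{rem}

\subsection{Application: Subsemirings of Frobenius Semirings}\label{s-embed}
We finally show that Theorem~\ref{t-count} covers much more than the two
families of Example~\ref{x-frob}.

\begin{exmp}
Let $R$ be a finite Frobenius ring with generating character $\psi$. Adjoin to
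$R$ a new zero $\zero$, and an element $\top$ which is absorbing for addition
and satisfies $\top x=x\top=\top$ for $x\neq\zero$. Extend $\psi$ by
$\psi(\zero)=1$ and $\psi(\top)=0$. The function $x\mapsto\psi(ax)$ is constant
for $a=\zero$, and it vanishes on $R$ for $a=\top$. For $a\in R$, it vanishes
only at $\top$, and its restriction to $R$ determines $a$. So
$R\cup\{\zero,\top\}$ is Frobenius. It is not idempotent, and only $\zero$ has
an opposite, so it is not the product of a ring and an idempotent semiring.
\end{exmp}

The next proof adapts the trivial extension of a ring by its character module,
whose counterpart for quantales appears in Rosenthal (1990).

\begin{cor}
A finite semiring $\K$ embeds in a finite semiring over which
$|\Row(A)|=|\Col(A)|$ for all $A$ if, and only if, it is additively regular.
\end{cor}
\begin{proof}
Necessity follows from Proposition~\ref{p-regular}. Conversely, let $\K$ be
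additively regular. The left action $(a\beta)(x)=\beta(xa)$ makes $\widehat\K$
a bisemimodule, whose addition we now write $+$. Then $\K\times\widehat\K$,
with the product
\[
(a,\alpha)(b,\beta)=(ab,\ a\beta+\alpha b),
\]
is a finite semiring containing $\K$. Its character $\chi(a,\alpha)=\alpha(1)$
satisfies
\[
\chi\big((a,\alpha)(b,\beta)\big)=\beta(a)\,\alpha(b).
\]
This function of $(b,\beta)$ determines $\alpha$, by taking for $\beta$ the
constant character. It also determines $a$, by taking $b=0$, since characters
separate the points of $\K$ by Lemma~\ref{l-char}. So $\chi$ is generating, and
Proposition~\ref{p-easy} applies.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Cohen, G., Gaubert, S. and Quadrat, J.-P. (2004). Duality and separation
theorems in idempotent semimodules. \emph{Linear Algebra Appl.} 379, 395--422.

Develin, M. and Sturmfels, B. (2004). Tropical convexity. \emph{Doc. Math.} 9,
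1--27.

Dushnik, B. and Miller, E.~W. (1941). Partially ordered sets. \emph{Amer. J.
Math.} 63, 600--610.

Frucht, R. (1939). Herstellung von Graphen mit vorgegebener abstrakter Gruppe.
\emph{Compositio Math.} 6, 239--250.

Hollings, C. and Kambites, M. (2012). Tropical matrix duality and Green's
$\mathcal D$ relation. \emph{J. London Math. Soc.} 86, 520--538.

Honold, T. (2001). Characterization of finite Frobenius rings. \emph{Arch.
Math.} 76, 406--415.

Kim, K.~H. (1982). \emph{Boolean Matrix Theory and Applications}. Marcel Dekker.

Lai, H. and Pang, B. (2026). Concept lattices of $Q$-relations via diagonal and
back-diagonal categories. arXiv:2609.13809.

Lai, H. and Zhang, D. (2009). Concept lattices of fuzzy contexts: formal concept
analysis vs.\ rough set theory. \emph{Internat. J. Approx. Reason.} 50,
695--707.

Lov\'asz, L. (1967). Operations with structures. \emph{Acta Math. Acad. Sci.
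Hungar.} 18, 321--328.

Rosenthal, K.~I. (1990). A note on Girard quantales. \emph{Cahiers Topologie
G\'eom. Diff\'erentielle Cat\'eg.} 31, 3--11.

Wilding, D., Johnson, M. and Kambites, M. (2013). Exact rings and semirings.
\emph{J. Algebra} 388, 324--337.

Wood, J.~A. (1999). Duality for modules over finite rings and applications to
coding theory. \emph{Amer. J. Math.} 121, 555--575.
\par\endgroup
\end{document}
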